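\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Flattest Minima Can All Overfit:\\ Tight Bounds in Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

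\begin{abstract}
Flatness is a popular criterion for choosing among the models that fit a training set. Schliserman, Vansover-Hager and Koren showed that in smooth stochastic convex optimization with $n$ examples and dimension $2^n+1$, \emph{some} flat empirical minimum can have constant population risk. They asked whether \emph{all} flat minima can fail, and whether the dimension can be reduced. We show that both are possible at once. We construct a smooth, convex problem in dimension $O(n)$, with a $\rho$-flat population minimum, such that for every sample and every perturbation radius $r>\rho$, the sharpness-aware empirical risk has a unique minimizer, and this minimizer has population risk $\Omega(1)$. For fixed $r$, the failure persists up to optimization error of order $1/n$, and this order is optimal. Two further constructions in linear dimension give a problem whose only $\rho$-flat empirical minimum overfits, and a problem in which the population risk of an empirical minimum is a strictly decreasing function of its Hessian sharpness. Finally, we determine the worst-case risk of sharpness-aware empirical risk minimization in dimension $d$: with the best possible tie-breaking it is $0$ for $r\le\rho$ and $\Theta(\min\{1,(r-\rho)^2+d/n\})$ for $r>\rho$.
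\end{abstract}

\section{Introduction}

An overparameterized model can usually fit its training data in many ways, and these can differ greatly on new data. A learner therefore needs a rule for choosing among empirical minimizers. A long-standing proposal is to choose a flat one, whose training loss stays small when the parameters are perturbed \citep{hochreiter1997,keskar2017}. The sharpness-aware approach of \citet{foret2021} turns this proposal into an objective. It replaces the empirical risk $F_S$ by the \emph{sharpness-aware empirical risk} (SAER), $F_S^r(w)=\max_{\|v\|\le r}F_S(w+v)$.

\citet{schliserman2025} examined this approach in stochastic convex optimization (SCO), for smooth non-negative losses that vanish on a ball of radius $\rho$. Their Theorem~1 gives a problem in dimension $2^n+1$ in which, with probability at least $1/2$, one minimizer of the SAER has constant population risk, while a sharp empirical minimizer has risk zero. In that problem, however, the origin also minimizes the SAER and has risk zero. The theorem thus leaves open that flatness is a sound criterion once it is paired with a sensible tie-breaking rule, such as minimum norm. It also leaves open that the difficulty is confined to exponential dimension. The authors list both issues as open questions.

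In this paper we rule out both possibilities. In dimension linear in the sample size, the flattest empirical minimum can be unique and have constant risk, with probability one. Since the problems are realizable, ordinary empirical risk minimization (ERM) always has a solution of risk zero. It is the preference for flatness that discards the good solutions. We also prove upper bounds showing that the range of radii, the dimension, and the dependence of the optimization accuracy on $n$ in our main result are optimal.

\subsection{Summary of contributions}

Below, $n$ is the sample size, $d$ the dimension, $\rho$ the flatness radius and $r$ the perturbation radius. We call a minimizer of the SAER an SA-ERM.

\begin{enumerate}[label=(\roman*)]
\item For every $\rho\in[0,\frac12]$ we construct a $\rho$-flat problem with $d=O(n)$ in which, for every sample and simultaneously for all $r>\rho$, the SA-ERM is unique and has risk $\Omega(1)$, while a maximally sharp ERM has risk zero (Theorem~\ref{thm:main}). Every point that minimizes the SAER to accuracy $c\min\{r-\rho,2\}^2/n$ fails as well, where $c>0$ is an absolute constant. Hence gradient descent on the SAER, run long enough with a small step size, overfits from every initialization (Corollary~\ref{cor:sagd}).

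\item We construct a realizable problem with $d=O(n)$ whose empirical risk almost surely has exactly one $\rho$-flat minimum, which has risk $\Omega(1)$ (Theorem~\ref{thm:flat}). In a related problem the ERMs form a segment. Along it the risk grows from zero to a constant, while the trace and top eigenvalue of the Hessian drop by an arbitrarily large factor (Theorem~\ref{thm:monotone}).

\item For $r>\rho$ we show that the worst-case risk of SA-ERM is $\Theta(\min\{1,(r-\rho)^2+d/n\})$, however ties are broken (Theorem~\ref{thm:rate}). We also show that for fixed $r$, any optimization accuracy $\omega(1/n)$ admits a solution of risk $O((r-\rho)^2)+o(1)$ in every dimension (Theorem~\ref{thm:approx}).
\end{enumerate}

\subsection{Related work}

\paragraph{Flat minima and generalization.}
The closest work is \citet{schliserman2025}, whose setting and definition of flatness we adopt. They also prove upper and lower bounds for two gradient methods, SA-GD and SAM. Our subject is their result on the minimizers themselves. For neural networks, \citet{dinh2017} showed that reparameterization can change sharpness without changing the predictor, and \citet{wen2023} exhibited flattest interpolating networks that do not generalize. On the positive side, flat minima generalize in low-rank matrix recovery \citep{ding2024}, and \citet{norton2023} give generalization bounds for the SAER under the name of diametrical risk.

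\paragraph{Generalization of ERM in SCO.}
\citet{shalev2010} showed that ERM can fail in exponential dimension, even when the minimizer is unique. \citet{feldman2016} showed that some ERM can fail in linear dimension, including for smooth realizable losses, and \citet{carmon2024} proved a nearly matching upper bound. Recently, \citet{burla2026} constructed a non-smooth problem with $d=6n$ in which, with probability at least $1/2$, all $\Theta(n^{-3/2})$-approximate ERMs fail. Such a problem cannot be realizable, since a point of zero population loss is always an ERM.

From Feldman we take the use of a code to penalize unseen examples, and the idea of diluting the distribution to get a $d/n$ rate. We index the codewords by subsets of the instance space, as Burla and Livni do. To single out the bad codeword, they record the sample in the parameters through a noisy linear term and decode it with a link function. In our main construction, the inner maximization of the SAER identifies the sample instead.

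\paragraph{Smooth SCO and stability.}
Smooth realizable problems are learnable at the dimension-free rate $O(1/n)$ \citep{srebro2010}, a rate that also follows from on-average stability \citep{lei2020}. Our lower bounds therefore separate SA-ERM from standard gradient methods. Our upper bound for approximate minimizers uses the fact, due to \citet{soloff2024}, that bagging stabilizes any algorithm with bounded outputs in a Hilbert space.

\section{Problem setup}

Let $W$ be the Euclidean unit ball of $\R^d$. An \emph{instance} consists of a distribution $\cD$ on a set $\cZ$ and a loss $f:\R^d\times\cZ\to[0,\infty)$ such that each $f(\cdot,z)$ is convex and $1$-smooth, that is, has a $1$-Lipschitz gradient. Other smoothness constants follow by scaling. We define losses on all of $\R^d$ because perturbed points may leave $W$. For a sample $S=(z_1,\dots,z_n)\sim\cD^n$, the population risk, empirical risk and SAER are
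\[
F(w)=\E_{z\sim\cD}f(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad F_S^r(w)=\max_{\|v\|\le r}F_S(w+v).
\]

\begin{definition}[$\rho$-flatness, following \citealp{schliserman2025}]
A point is a \emph{$\rho$-flat minimum} of a non-negative function if the function vanishes on the closed ball of radius $\rho$ around it. An instance is \emph{$\rho$-flat} if some $w^\star\in W$ is a $\rho$-flat minimum of $f(\cdot,z)$ for every $z$. A $0$-flat instance is called \emph{realizable}.
\end{definition}

In a $\rho$-flat instance $F(w^\star)=0$, so risk and excess risk coincide. We consider two methods.
\begin{itemize}
\item \textbf{\emph{Sharpness-aware ERM (SA-ERM)}} returns a point of $\argmin_{w\in W}F_S^r(w)$. We call $w$ an \emph{$\varepsilon$-SA-ERM} if $F_S^r(w)\le\min_WF_S^r+\varepsilon$.
\item \textbf{\emph{Sharpness-aware gradient descent (SA-GD)}} starts at $w_1\in W$, iterates
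\[
w_{t+1}=w_t-\eta\nabla F_S(w_t+v_t),\qquad v_t\in\argmax_{\|v\|\le r}F_S(w_t+v),
\]
with or without projection onto $W$, and returns $\widehat w=\frac1T\sum_{t=1}^Tw_t$.
\end{itemize}

\paragraph{Notations.}
We write $[t]_+=\max\{t,0\}$ and $\Delta=[r-\rho]_+$. The closed Euclidean ball of radius $t$ around $c$ is $\Ball(c,t)$, and $e_1,\dots,e_d$ is the standard basis.

\section{SA-ERM: A unique minimizer that overfits}\label{sec:main}

If $r\le\rho$, then $w^\star$ is an SA-ERM of risk zero, so some SA-ERM generalizes. Our main theorem shows that at every other radius there may be none.

\begin{theorem}\label{thm:main}
For every $n\ge1$ and $0\le\rho\le\frac12$, there is a $\rho$-flat instance with $1$-Lipschitz losses in dimension $d=178n+1$ with the following property. For every nonempty sample $S$ of at most $n$ examples, there are $w_S,w^\sharp\in\argmin_WF_S$ such that:
\begin{enumerate}[label=(\roman*)]
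\item $w_S$ is a $\rho$-flat minimum of $F_S$, and for all $r\ge0$ and $w\in\R^d$,
\[
F_S^r(w)\ \ge\ F_S^r(w_S)+\frac{\min\{\Delta,2\}^2}{400\,n}\,\|w-w_S\|;
\]
\item $w^\sharp$ is sharp: $F_S^\delta(w^\sharp)\ge F_S(w^\sharp)+\frac12\delta^2$ for all $0<\delta\le1$;\footnote{For $\delta>1$ the proof gives $\delta-\frac12$ in place of $\frac12\delta^2$. Both values are the largest possible at a global minimizer of a function that is $1$-smooth and $1$-Lipschitz on $\R^d$.}
\item $F(w)\ge1/768$ whenever $\|w-w_S\|\le1/8$, while $F(w^\sharp)=0$.
\end{enumerate}
In particular, for every $r>\rho$ the point $w_S$ is the only SA-ERM, and every $\varepsilon$-SA-ERM with $\varepsilon\le\min\{\Delta,2\}^2/(3200n)$ has population risk at least $1/768$.
\end{theorem}

Neither the instance nor $w_S$ depends on $r$, so choosing a radius $r>\rho$ from the data does not help. The minimum-norm ERM of this instance is the origin, which has risk zero. The full proof is in Appendix~\ref{app:main}.

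\begin{proof}[Proof sketch]
Examples are uniform on $[2n]$. Each possible support $A\subseteq[2n]$ of the sample gets a center $c_A$ and a direction $a_A$, both taken from a code. As in \citet{feldman2016}, the center $c_A$ fits the examples in $A$ and has constant loss on the others. We want the SAER to prefer $c_B$, where $B$ is the true support.

To this end we attach to $A$ a convex function, called a \emph{probe}. It vanishes at the origin and at all the centers, and grows along $\pm a_A$. Its curvature along $a_A$ is smallest at $c_A$ and increases at a rate of order $1/n$ with the distance from $c_A$. The loss of $z$ is a smoothed maximum that includes the probes of all sets $A\ni z$.

A perturbation can align with at most one direction $a_A$. If $A$ misses $j$ points of $B$, at least a fraction $j/n$ of the sample does not see that probe, so the perturbation is less effective. Probes of larger sets are made slightly less curved, which rules out $A\supsetneq B$. The worst perturbation of $c_B$ is therefore along $a_B$. Every example in the sample sees the probe of $B$, so moving away from $c_B$ increases the SAER.
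\end{proof}

Since the theorem covers approximate minimizers, it applies to any method that optimizes the SAER accurately enough. For example:

\begin{corollary}\label{cor:sagd}
In the instance of Theorem~\ref{thm:main}, let $0<\Delta\le2$, $\eta\le1/(6400n)$ and $\eta T\ge25600\,n/\Delta^2$. Then for every sample, every $w_1\in W$ and every choice of the maximizers $v_t$, SA-GD satisfies $F(\widehat w)\ge1/768$.
\end{corollary}

For comparison, the $\Omega(\eta^2\Delta^2T)$ bound of \citet{schliserman2025} uses dimension $2^nT$, a particular initialization and a particular choice of the $v_t$. It tends to zero as $\eta\to0$ with $\eta T$ fixed, whereas Corollary~\ref{cor:sagd} remains in force in this limit.

\section{Flat ERMs: Other measures of flatness}\label{sec:other}

One can also rank the ERMs by flatness without using a radius at which the SAER is positive. The most direct way is by the radius of the ball on which the training loss vanishes. The next theorem answers the question of \citet{schliserman2025} in this form: perfectly flat ERMs can exist and all be bad.

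\begin{theorem}\label{thm:flat}
For every $n\ge1$ and $0\le\rho'<\rho\le\frac12$, there is a $\rho'$-flat instance with $1$-Lipschitz losses in dimension $d=91n+3$ such that, with probability one, $F_S$ has exactly one $\rho$-flat minimum $w_S$. This point lies in $W$, is the unique minimizer of $F_S^r$ for every $r\ge\rho$, and satisfies $F(w_S)\ge1/144$.
\end{theorem}

The condition $\rho'<\rho$ is necessary, since otherwise $w^\star$ is a $\rho$-flat minimum of $F_S$ with risk zero.

Flatness is also commonly measured by the Hessian, or by the average loss under random perturbations. The following instance defeats these measures together.

\begin{theorem}\label{thm:monotone}
For every $n\ge1$ and $L\ge1$, there is a realizable instance with $1$-Lipschitz losses in dimension $d=91n+3$ such that, with probability one, $\argmin_WF_S=\{\lambda w_S:0\le\lambda\le1\}$ for a unit vector $w_S$, and for $\lambda\in[0,1]$:
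\begin{enumerate}[label=(\roman*)]
\item for every $v\in\R^d$, the perturbed loss $F_S(\lambda w_S+v)$ is non-increasing in $\lambda$, and it is strictly decreasing if $v(d)\ne0$;
\item $F_S$ is twice differentiable at $\lambda w_S$, with $\nabla^2F_S(\lambda w_S)=\dfrac{e_de_d^\top}{4(1+L\lambda)}$;
\item $F(\lambda w_S)=\lambda^3F(w_S)$, and $F(w_S)\ge1/144$.
\end{enumerate}
\end{theorem}

Thus the Hessian trace, the top eigenvalue and the Gaussian-averaged loss at any scale all rank the ERMs in exactly the reverse order of their risk. The only ERM of risk zero is the sharpest one, and its Hessian is $1+L$ times that of the flattest. The proofs of both theorems are in Appendix~\ref{app:other}.

\begin{proof}[Proof sketch]
Examples are now real numbers. To each possible sample $\zeta$ we assign a point $c_\zeta$ that stores a codeword together with the coefficients of the polynomial $\prod_i(X-\zeta_i)^2$. Let $C_z$ be the convex hull of the points whose sample contains $z$. The polynomials are non-negative, so a convex combination of them vanishes on $S$ only if each term does. Hence $C_{z_1},\dots,C_{z_n}$ meet in the single point $c_S$, and the codeword keeps this point far from $C_z$ for at least half of the population. Theorem~\ref{thm:flat} uses the distance to a thickening of $C_z$. Theorem~\ref{thm:monotone} uses the cubed distance to the cone over $C_z$, which has zero Hessian on the cone, plus a term whose curvature decreases away from the apex.
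\end{proof}

\section{SA-ERM: Tight bounds}\label{sec:tight}

We now show that Theorem~\ref{thm:main} leads to the exact worst-case rate of SA-ERM. Let $\mathcal W_S=\argmin_WF_S^r$, and define
\[
R_{\rm best}=\sup\ \E\min_{w\in\mathcal W_S}F(w),\qquad R_{\rm worst}=\sup\ \E\max_{w\in\mathcal W_S}F(w),
\]
where the suprema are over $\rho$-flat instances in dimension $d$. The worst-case risk of every tie-breaking rule, even one that knows $\cD$, lies between these two quantities.

\begin{theorem}\label{thm:rate}
Let $n\ge1$, $d\ge179$ and $0\le\rho\le\frac12$. If $r>\rho$, then
\[
R_{\rm best},\ R_{\rm worst}=\Theta\Big(\min\Big\{1,\ (r-\rho)^2+\frac dn\Big\}\Big).
\]
If $r\le\rho$, then $R_{\rm best}=0$ and $R_{\rm worst}=\Theta(\min\{1,d/n\})$. All implied constants are absolute.
\end{theorem}

In particular, for small $r-\rho$ a constant risk requires $d=\Omega(n)$. For $d\ge n$, the quantity $R_{\rm best}$ jumps from zero to a constant as $r$ passes $\rho$. The proof, in Appendix~\ref{app:rate}, combines Theorem~\ref{thm:main} with a two-dimensional example and a standard multiscale covering argument.

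Finally, we show that the dependence on the dimension disappears if the SAER is minimized slightly less accurately.

\begin{theorem}\label{thm:approx}
For every $r\ge0$ and $1\le K\le n/2$ there is a learning rule whose output $\bar w\in W$, on every $\rho$-flat instance in every dimension, is always an $\varepsilon$-SA-ERM with
\[
\varepsilon=\frac{K\Delta^2+2\Delta\sqrt K}{n}+\frac K{n^2},\qquad\text{and satisfies}\qquad \E F(\bar w)\le4\Delta^2+\frac6K.
\]
\end{theorem}

For fixed $0<\Delta\le1/100$, the choice $K=10^4$ gives an $O(1/n)$-SA-ERM with expected risk at most $10^{-3}<1/768$. Any accuracy $\omega(1/n)$ allows $K\to\infty$, and so expected risk at most $4\Delta^2+o(1)$. The order $1/n$ in Theorem~\ref{thm:main} is therefore optimal. The rule averages the SA-ERMs of random subsamples that omit about $K$ examples; see Appendix~\ref{app:approx}.

\section{Discussion and Limitations}

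In smooth realizable SCO, selecting the flattest empirical minimum can exclude every solution that generalizes. This happens as soon as the dimension is a large enough multiple of the sample size, and for worst-case, average-case and Hessian-based measures of flatness.

\paragraph{Limitations.}
The lower bounds are worst-case. The instances depend on $n$, and we make no claim that their losses can be evaluated efficiently. Theorem~\ref{thm:flat} concerns minima that are exactly $\rho$-flat, and says nothing about slightly less flat ones. Corollary~\ref{cor:sagd} treats small step sizes and long training. We do not reduce the dimension in the large-step lower bounds of \citet{schliserman2025} for SA-GD and SAM.

\paragraph{Open questions and future work.}
Theorems~\ref{thm:main} and~\ref{thm:approx} match in $n$ but not in $\Delta$: for small $\Delta\ge1/n$, they place the critical accuracy between the orders $\Delta^2/n$ and $\Delta/n$. It would be interesting to close this gap. Another question is whether the failure of all flattest minima can be shown with efficiently computable losses, as \citet{feldman2016} did for the failure of some ERM.

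\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Preliminaries}

\paragraph{Smooth losses.}
A non-negative $1$-smooth function on $\R^d$ satisfies $\|\nabla f\|^2\le2f$, because $0\le f(w-\nabla f(w))\le f(w)-\frac12\|\nabla f(w)\|^2$. Differentiating $\sqrt{2f+\epsilon}$ and letting $\epsilon\to0$ shows that
\begin{equation}\label{eq:sqrt}
\sqrt{2f(\cdot,z)}\ \text{ is $1$-Lipschitz.}
\end{equation}
In a $\rho$-flat instance it follows that $f(w,z)\le\frac12[\|w-w^\star\|-\rho]_+^2$, and hence
\begin{equation}\label{eq:opt}
\min_WF_S^r\le F_S^r(w^\star)\le\Delta^2/2.
\end{equation}

\paragraph{The code.}
Let $\cA$ be the family of nonempty subsets of $[2n]$ of size at most $n$, and let $k=89n$. There are unit vectors $u_A\in\R^k$, $A\in\cA$, with
\begin{equation}\label{eq:code}
|\ip{u_A}{u_{A'}}|\le1/4\qquad\text{for all }A\ne A'.
\end{equation}
Indeed, draw them independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality a given pair violates \eqref{eq:code} with probability at most $2e^{-k/32}$. There are fewer than $16^n/2$ pairs, and $16^ne^{-89n/32}<1$.

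\paragraph{The Huber function.}
For $b>0$ and $t\in\R$ let
\[
H_b(t)=\max_{0\le q\le1}\Big\{qt-\frac b2q^2\Big\}.
\]
This equals $0$ for $t\le0$, equals $t^2/(2b)$ for $0\le t\le b$, and equals $t-b/2$ for $t\ge b$. It is convex and non-decreasing in $t$, and non-increasing in $b$. We use
\begin{equation}\label{eq:huber}
H_b(\theta t)\le\theta H_b(t)\quad(0\le\theta\le1),\qquad H_{b'}(t)\le\frac b{b'}H_b(t)\quad(0<b'\le b).
\end{equation}
The first inequality follows from convexity. The second holds because $bH_b(t)=\max_{0\le q\le b}\{qt-q^2/2\}$ is non-decreasing in $b$. Also, for $t\ge0$ and $q=\min\{1,t/(1+b)\}$, direct substitution gives
\begin{equation}\label{eq:split}
H_{1+b}(t)=qt-\frac{1+b}2q^2=H_b(t-q)+\frac{q^2}2.
\end{equation}

\paragraph{Smoothing.}
We use the following standard fact about infimal convolution.

\begin{lemma}\label{lem:infconv}
Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi'$ $1$-Lipschitz. Let $g:\R^d\to[0,\infty]$ be convex and finite somewhere. Then $w\mapsto\inf_{w'}\{g(w')+\varphi(\|w-w'\|)\}$ is non-negative, convex and $1$-smooth. It is $G$-Lipschitz if $g$ or $\varphi$ is. In particular, this applies to $\varphi(\dist(\cdot,C))$ for a nonempty convex set $C$.
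\end{lemma}

\begin{proof}
Both $\varphi(t)$ and $t^2/2-\varphi(t)$ are convex and non-decreasing. So $\chi=\varphi(\|\cdot\|)$ and $\frac12\|\cdot\|^2-\chi$ are convex, which means that $\chi$ is $1$-smooth and its conjugate $\chi^*$ is $1$-strongly convex. The infimal convolution is finite and convex, and its conjugate $g^*+\chi^*$ is $1$-strongly convex, so it is $1$-smooth. It is an infimum of shifted copies of either function, which gives the Lipschitz claim.
\end{proof}

For a convex, $1$-Lipschitz function $g:\R^d\to[0,\infty)$, define
\[
(\M g)(w)=\inf_{w'}\Big\{g(w')+\tfrac12\big[\|w-w'\|-\rho\big]_+^2\Big\}.
\]
By Lemma~\ref{lem:infconv}, $\M g$ is non-negative, convex, $1$-smooth and $1$-Lipschitz. Every zero of $g$ is a $\rho$-flat minimum of $\M g$, and $g\ge g'$ implies $\M g\ge\M g'$.

\begin{lemma}\label{lem:M}
\begin{enumerate}[label=(\alph*)]
\item If $g(w)\ge\ip pw-\gamma$ for all $w$, then $(\M g)(w)\ge\ip pw-\gamma-\rho\|p\|-\frac12\|p\|^2$ for all $w$.
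\item If $\frac1N\sum_{i=1}^Ng_i(w)\le H_b(\|w-c\|)$ for all $w$, then $\frac1N\sum_{i=1}^N(\M g_i)(w)\le H_{1+b}(\|w-c\|-\rho)$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $t=\|w-w'\|$ we have $g(w')\ge\ip pw-\gamma-t\|p\|$, and $\frac12[t-\rho]_+^2\ge(t-\rho)\|p\|-\frac12\|p\|^2$. Add the two inequalities.

(b) Let $t=\|w-c\|-\rho$. We use the same $w'$ for all $i$. If $t\le0$, take $w'=c$. Otherwise let $q=\min\{1,t/(1+b)\}$ and take $w'$ on the segment from $c$ to $w$, at distance $t-q$ from $c$. Then $\|w-w'\|=\rho+q$, and the claim follows from \eqref{eq:split}.
\end{proof}

\paragraph{Probes.}
Let $d\ge2$ and $0<\kappa\le\frac12$. For a center $c\in\R^d$, a unit vector $a$ and $b>0$, define
\[
P(a)=\big\{p:\ \|p\|\le1,\ \|p-\ip pa\,a\|\le\kappa\|p\|^2\big\},\qquad
\pi_{c,a,b}(w)=\max_{p\in P(a)}\Big\{\ip p{w-c}-\frac b2\|p\|^2\Big\}.
\]
This is a maximum of $1$-Lipschitz affine functions, one of which is zero. So it is convex, $1$-Lipschitz and non-negative.

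\begin{lemma}\label{lem:probe}
Let $\pi=\pi_{c,a,b}$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $w-c\perp a$ and $0<b'\le b-2\kappa\|w-c\|$. For every unit vector $\xi$ and $t\ge0$,
\[
\pi(w+t\xi)\le\theta H_{b'}(t),\qquad\text{where }\theta=\min\{1,|\ip a\xi|+\kappa\}.
\]
In particular $\pi(w)=0$.
\item Let $r>\rho$ and $q=\min\{1,\Delta/(1+b)\}$. For every $w\in\R^d$,
\[
\max_{\|v\|\le r}(\M\pi)(w+v)\ge H_{1+b}(\Delta)+\kappa q^2\|w-c\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $p\in P(a)$ has norm $q$, then $\ip p{w-c}\le\kappa q^2\|w-c\|$ and $\ip p\xi\le\theta q$. Hence $\pi(w+t\xi)\le\max_{0\le q\le1}\{\theta tq-b'q^2/2\}=H_{b'}(\theta t)\le\theta H_{b'}(t)$.

(b) Write $w-c=\alpha_1\sigma a+\alpha_2a^\perp$, where $\alpha_1,\alpha_2\ge0$, $\sigma\in\{\pm1\}$, and $a^\perp$ is a unit vector orthogonal to $a$. Let
\[
p=\sigma q\sqrt{1-\kappa^2q^2}\;a+\kappa q^2a^\perp.
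\]
Then $\|p\|=q$ and $p\in P(a)$. Since $\sqrt{1-\kappa^2q^2}\ge\kappa q$, we have $\ip p{w-c}\ge\kappa q^2(\alpha_1+\alpha_2)\ge\kappa q^2\|w-c\|$. Lemma~\ref{lem:M}(a) and \eqref{eq:split} give
\[
(\M\pi)(w+rp/q)\ge\ip p{w-c}+rq-\frac b2q^2-\rho q-\frac{q^2}2=\ip p{w-c}+H_{1+b}(\Delta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\cD$ be uniform on $\cZ=[2n]$, and write $w=(x,y,s)\in\R^k\times\R^k\times\R$. Set $\kappa=1/(100n)$, and for $A\in\cA$ let
\[
c_A=(u_A,0,0),\qquad a_A=(0,u_A,0),\qquad b_A=1-4\kappa(n-|A|),\qquad\pi_A=\pi_{c_A,a_A,b_A}.
\]
Since $1\le|A|\le n$,
\begin{equation}\label{eq:b}
0.96\le b_A-4\kappa<b_A\le1.
\end{equation}
The loss is $f(\cdot,z)=\M g_z$, where
\[
g_z(w)=\max\Big\{\ \max_{A\in\cA:\,z\in A}\pi_A(w),\ \ \max_{A\in\cA:\,z\notin A}\tfrac12H_1\big(\ip{u_A}x-\tfrac14\big),\ \ [s-1+\rho]_+\Big\}.
\]
We call the three kinds of terms the probes, the penalties and the wall. Each is convex, non-negative and $1$-Lipschitz, so $f(\cdot,z)$ is convex, non-negative, $1$-Lipschitz and $1$-smooth.

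Fix a sample $S=(z_1,\dots,z_N)$ with $1\le N\le n$. Let $B\in\cA$ be the set of its values, and put $w_S=c_B$. The main step is the following bound.

\begin{lemma}\label{lem:key}
For every unit vector $\xi$ and $t\ge0$, we have $\frac1N\sum_{i=1}^Ng_{z_i}(c_B+t\xi)\le H_{b_B}(t)$.
\end{lemma}

\begin{proof}
Write $H=H_{b_B}(t)$, so that $H_1(t)\le H$. Call $A\in\cA$ \emph{active} if $|\ip{a_A}\xi|>4/5$. At most one set is active: two active sets would give $8/5<\|a_A\pm a_{A'}\|\le\sqrt{5/2}$ for one of the signs, which is false.

We bound each term of $g_z$, for $z\in B$, at the point $c_B+t\xi$. For every $A$ we have $c_B-c_A\perp a_A$ and $\|c_B-c_A\|\le2$. So Lemma~\ref{lem:probe}(a) applies to $\pi_A$ with $b'=b_A-4\kappa$, and to $\pi_B$ with $b'=b_B$.
\begin{enumerate}[label=(\arabic*)]
\item If $A\supseteq B$, then $\pi_A\le H$. This is immediate for $A=B$, and for $A\supsetneq B$ it follows from $b_A-4\kappa\ge b_B$.
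\item If $A$ is not active, then by \eqref{eq:b} and \eqref{eq:huber}, $\pi_A\le0.81\,H_{0.96}(t)\le\frac{0.81}{0.96}H\le0.85H$.
\item A penalty in $g_z$ has $z\notin A$, so $A\ne B$. By \eqref{eq:code} it is at most $\frac12H_1(t)\le H/2$.
\item The wall is at most $[t|\xi(d)|-\frac12]_+\le H_1(t|\xi(d)|)\le|\xi(d)|\,H$.
\end{enumerate}
If no set is active, or if the active set contains $B$, then every term is at most $H$ and we are done.

Otherwise the active set $A$ has $j=|B\setminus A|\ge1$. Let $\alpha$ be the fraction of indices $i$ with $z_i\notin A$, so that $\alpha\ge j/N\ge j/n$. Since $e_d\perp a_A$, we have $|\xi(d)|\le3/5$. By (2)--(4), every term other than $\pi_A$ is at most $0.85H$.

To bound $\pi_A$, note that $|A|\ge|B|-j$, so $b_A-4\kappa\ge b_B-8\kappa j$. Let $b'=\max\{0.96,\ b_B-8\kappa j\}$. Then $b'\le b_A-4\kappa$ and $b'\le b_B$, and so
\[
\pi_A\le H_{b'}(t)\le\frac{b_B}{b'}H\le\Big(1+\frac{8\kappa j}{0.96}\Big)H\le(1+0.1\alpha)H.
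\]
The probe $\pi_A$ appears in $g_{z_i}$ only if $z_i\in A$. Therefore
\[
\frac1N\sum_{i=1}^Ng_{z_i}(c_B+t\xi)\le\big((1-\alpha)(1+0.1\alpha)+0.85\alpha\big)H\le H.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Flatness of the instance.} Let $w\in\{0,(1-\rho)e_d\}$. The penalties and the wall vanish at $w$. So do the probes, by Lemma~\ref{lem:probe}(a), since $w-c_A\perp a_A$ and $\|w-c_A\|\le2$. Both points are thus $\rho$-flat minima of every $f(\cdot,z)$. In particular, the instance is $\rho$-flat with $w^\star=0$, and $w^\sharp=e_d$ has zero loss on every example.

\emph{Item (i).} Lemmas~\ref{lem:key} and~\ref{lem:M}(b) give $F_S(w)\le H_{1+b_B}(\|w-w_S\|-\rho)$ for all $w$. Hence $w_S$ is a $\rho$-flat minimum of $F_S$, which settles the case $r\le\rho$, and $F_S^r(w_S)\le H_{1+b_B}(\Delta)$.

Now let $r>\rho$. Every $z_i$ lies in $B$, so $g_{z_i}\ge\pi_B$ and $F_S\ge\M\pi_B$. By Lemma~\ref{lem:probe}(b),
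\[
F_S^r(w)\ge H_{1+b_B}(\Delta)+\kappa q^2\|w-w_S\|\ge F_S^r(w_S)+\kappa q^2\|w-w_S\|,
\]
where $q=\min\{1,\Delta/(1+b_B)\}\ge\frac12\min\{\Delta,2\}$. This is the claim.

\emph{Item (ii).} For $q\in[0,1]$ we have $g_z(w)\ge q(s-1+\rho)$. By Lemma~\ref{lem:M}(a), $f(w,z)\ge q(s-1)-q^2/2$. Maximizing over $q$ gives $f(w,z)\ge H_1(s-1)$, so $F_S^\delta(w^\sharp)\ge H_1(\delta)$.

\emph{Item (iii).} Let $z\notin B$. Then $g_z$ contains the penalty of $B$, and taking $q=1/12$ in the definition of $H_1$ gives $g_z(w)\ge\frac1{24}(\ip{u_B}x-\frac14)-\frac1{576}$ for all $w$. If $\|w-w_S\|\le1/8$, then $\ip{u_B}x\ge7/8$, and Lemma~\ref{lem:M}(a) yields
\[
f(w,z)\ge\frac1{24}\Big(\frac78-\frac14-\rho\Big)-\frac1{576}-\frac1{1152}\ge\frac1{384}.
\]
At least half of $\cZ$ lies outside $B$, so $F(w)\ge1/768$.

Finally, by (i), an $\varepsilon$-SA-ERM with $r>\rho$ and $\varepsilon\le\min\{\Delta,2\}^2/(3200n)$ is within distance $1/8$ of $w_S$.
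\end{proof}

\subsection{Proof of Corollary~\ref{cor:sagd}}

\begin{proof}
Let $\mu=F_S^r(w_S)$, so that $\mu\le\Delta^2/2$ by \eqref{eq:opt}. The vector $\nabla F_S(w_t+v_t)$ is a subgradient of the convex function $F_S^r$ at $w_t$, and its squared norm is at most $2F_S^r(w_t)$. With or without projection,
\[
\|w_{t+1}-w_S\|^2\le\|w_t-w_S\|^2-2\eta(1-\eta)\big(F_S^r(w_t)-\mu\big)+2\eta^2\mu.
\]
Sum over $t$, and use $\|w_1-w_S\|\le2$, $\eta\le\frac12$ and Jensen's inequality:
\[
F_S^r(\widehat w)-\mu\le\frac4{\eta T}+\eta\Delta^2\le\frac{\Delta^2}{3200\,n}.
\]
Now apply items (i) and (iii) of Theorem~\ref{thm:main}, which hold on all of $\R^d$.
\end{proof}

\section{Proofs for Section~\ref{sec:other}}\label{app:other}

Both proofs use the following sets. Let $\cD$ be uniform on $\cZ=\bigcup_{j=1}^{2n}[2j,2j+1]$. For $\zeta\in\cZ^n$, let $B(\zeta)\in\cA$ be the set of indices of the intervals that contain an entry of $\zeta$. Identify polynomials of degree at most $2n$ with their coefficient vectors, and let $Q_\zeta\in\R^{2n+1}$ be the positive multiple of $\prod_{i=1}^n(X-\zeta_i)^2$ of unit norm. Write $w=(x,y,h,s)\in\R^k\times\R^{2n+1}\times\R\times\R$, so that $d=91n+3$, and define
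\[
c_\zeta=\tfrac19\big(8u_{B(\zeta)},\ Q_\zeta,\ 4,\ 0\big),\qquad C_z=\conv\{c_\zeta:\ z\text{ is an entry of }\zeta\}.
\]
Each $c_\zeta$ is a unit vector and does not depend on the order of the entries. The intervals are disjoint and closed, so $\zeta\mapsto c_\zeta$ is continuous on $\cZ^n$, and each $C_z$ is compact.

Almost surely the entries of $S$ are distinct, and we assume this from now on. Let $w_S=c_S$ and $B=B(S)$. Call $z$ \emph{unseen} if the index of its interval is not in $B$. A random $z$ is unseen with probability at least $1/2$. The next lemma uses squared polynomials in the same way as the classical proof that cyclic polytopes are neighborly \citep{gale1963}.

\begin{lemma}\label{lem:rigid}
We have $\bigcap_{i=1}^nC_{z_i}=\{w_S\}$. If $z$ is unseen, then $\ip{u_B}x\le2/9$ on $C_z$.
\end{lemma}

\begin{proof}
Clearly $w_S$ lies in the intersection. Let $w$ be any point of it. The polynomial block of every point of $C_z$ vanishes at $z$, so the polynomial block of $w$ vanishes at all of $z_1,\dots,z_n$. Write $w=\sum_\zeta\lambda_\zeta c_\zeta$ as a finite convex combination with positive weights. Each $Q_\zeta$ is non-negative on $\R$, so each $Q_\zeta$ in the sum vanishes at the $n$ distinct points $z_i$. Hence each $\zeta$ is a permutation of $S$, and $w=w_S$.

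If $z$ is unseen and is an entry of $\zeta$, then $B(\zeta)\ne B$. The second claim now follows from \eqref{eq:code}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}

\begin{proof}
Define the compact convex sets and the loss
\[
G_z=\conv\big(\Ball(0,\rho')\cup(C_z+\Ball(0,\rho))\big),\qquad f(w,z)=H_1(\dist(w,G_z)).
\]
By Lemma~\ref{lem:infconv} the loss is convex, $1$-smooth and $1$-Lipschitz. The origin is a $\rho'$-flat minimum for every $z$. The set $G_z$ is symmetric under $s\mapsto-s$ and lies in the slab $|s|\le\rho$. Since $\rho'<\rho$,
\begin{equation}\label{eq:face}
G_z\cap\{s=\rho\}=C_z+\rho e_d.
\end{equation}

Each $G_{z_i}$ contains $\Ball(w_S,\rho)$. So $w_S$ is a $\rho$-flat minimum of $F_S$, and $F_S^r(w_S)\le H_1(r-\rho)$ for $r\ge\rho$.

Conversely, let $r\ge\rho$ and suppose that $F_S^r(w)\le H_1(r-\rho)$. By symmetry, assume that the last coordinate $s$ of $w$ is non-negative. For every $i$ we have $\dist(w+re_d,G_{z_i})\ge s+r-\rho$. Since $H_1$ is strictly increasing on $[0,\infty)$, it follows that $s=0$ and that all these distances equal $r-\rho$. The only point of the slab within distance $r-\rho$ of $w+re_d$ is $w+\rho e_d$, so this point lies in every $G_{z_i}$. By \eqref{eq:face} and Lemma~\ref{lem:rigid}, $w=w_S$. Thus $w_S$ is the unique minimizer of $F_S^r$. The case $r=\rho$ shows that it is the only $\rho$-flat minimum.

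If $z$ is unseen, then $\ip{u_B}x\le\frac29+\frac12$ on $G_z$, whereas $\ip{u_B}x=\frac89$ at $w_S$. Hence $\dist(w_S,G_z)\ge\frac16$, and $F(w_S)\ge\frac12H_1(\frac16)=1/144$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}

\begin{proof}
Let $\Gamma_z=\{\lambda w:\lambda\ge0,\ w\in C_z\}$. Since $C_z$ is compact, convex and contained in the hyperplane $h=4/9$, this is a closed convex cone. By Lemma~\ref{lem:rigid}, $\bigcap_i\Gamma_{z_i}=\{\lambda w_S:\lambda\ge0\}$.

Let $\varphi(t)=t^3/6$ for $0\le t\le1$ and $\varphi(t)=t/2-1/3$ for $t\ge1$. Put $\nu=2/(9L)$ and
\[
\psi(h,s)=\nu\Big(H_\nu\big(\|(h+2\nu,s)\|\big)+\frac\nu2-(h+2\nu)\Big),\qquad
f(w,z)=\tfrac12\varphi(\dist(w,\Gamma_z))+\tfrac12\psi(h,s).
\]
By Lemma~\ref{lem:infconv}, applied to $\varphi$ and to $\nu H_\nu$, the loss is convex and $1$-smooth, with Lipschitz constant at most $\frac14+\nu\le1$. We have $H_\nu(t)+\nu/2\ge t$, with equality for $t\ge\nu$. Hence $\psi\ge0$, and
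\begin{equation}\label{eq:psi}
\psi(h,s)=\nu\Big(\sqrt{(h+2\nu)^2+s^2}-(h+2\nu)\Big)\qquad\text{for }h>-\nu.
\end{equation}
In particular $\psi(h,0)=0$ for $h\ge0$, so the zero set of $f(\cdot,z)$ is exactly $\Gamma_z$. The instance is therefore realizable with $w^\star=0$, and the ERMs in $W$ are the points $\lambda w_S$ with $0\le\lambda\le1$.

\emph{Item (i).} For $\tau\ge0$ we have $\Gamma_{z_i}+\tau w_S\subseteq\Gamma_{z_i}$, so $\dist(\lambda w_S+v,\Gamma_{z_i})$ is non-increasing in $\lambda$. As $\lambda$ increases, the coordinate $h$ of $\lambda w_S+v$ increases, and its coordinate $s=v(d)$ is fixed. Moreover,
\[
\partial_h\psi(h,s)=\nu\Big(\frac{h+2\nu}{\max\{\nu,\|(h+2\nu,s)\|\}}-1\Big)\le0,
\]
with strict inequality when $s\ne0$.

\emph{Item (ii).} For $\|v\|\le1$, the gradient of $\varphi(\dist(\cdot,\Gamma_{z_i}))$ at $\lambda w_S+v$ has norm at most $\varphi'(\|v\|)=\|v\|^2/2$. So this term is twice differentiable at $\lambda w_S$, with zero Hessian. By \eqref{eq:psi}, the Hessian of $\psi$ at $(h,0)$ is $\mathrm{diag}(0,\nu/(h+2\nu))$. At $\lambda w_S$ we have $h=4\lambda/9=2\nu L\lambda$, which gives the formula.

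\emph{Item (iii).} Since $\Gamma_z$ is a cone, $\dist(\lambda w_S,\Gamma_z)=\lambda\dist(w_S,\Gamma_z)\le1$. Hence
\[
F(\lambda w_S)=\frac{\lambda^3}{12}\,\E_z\dist(w_S,\Gamma_z)^3.
\]
If $z$ is unseen, then by Lemma~\ref{lem:rigid} the linear functional $\ip{u_B}x-h/2$ is non-positive on $\Gamma_z$. It has norm $\sqrt5/2$ and equals $2/3$ at $w_S$. So $\dist(w_S,\Gamma_z)\ge4/(3\sqrt5)>0.59$, and $F(w_S)\ge0.59^3/24>1/144$.
\end{proof}

\section{Proofs for Section~\ref{sec:tight}}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The upper bound rests on a covering argument. We use a separate net for each scale of the loss, which avoids a logarithmic factor.

\begin{lemma}\label{lem:cover}
Every realizable instance satisfies $\E\sup_{w\in W}\{F(w)-43F_S(w)\}\le13d/n$.
\end{lemma}

\begin{proof}
Let $\ell(w,z)=\sqrt{2f(w,z)}$. By \eqref{eq:sqrt}, it is $1$-Lipschitz in $w$ and takes values in $[0,2]$ on $W$. With $t_j=2^{-j}$ for $j\ge0$, every $\ell\in[0,2]$ satisfies
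\begin{equation}\label{eq:dyadic}
\ell^2\le4\sum_jt_j^2\,\mathbf 1[\ell>t_j],\qquad\sum_jt_j^2\,\mathbf 1[\ell>t_j/2]\le\frac{16}3\ell^2.
\end{equation}
Let $\mathcal N_j$ be a $(t_j/4)$-net of $W$ of size at most $(9\cdot2^j)^d$. For $u\in\mathcal N_j$ let $E_{j,u}=\{z:\ell(u,z)>3t_j/4\}$. Write $\widehat\cD$ for the empirical distribution, and set
\[
X_j=\max_{u\in\mathcal N_j}\big\{\cD(E_{j,u})-2\widehat\cD(E_{j,u})\big\}.
\]
For an event $E$ of probability $p$,
\[
\E\exp\big(np/2-n\widehat\cD(E)\big)=e^{np/2}\big(1-(1-e^{-1})p\big)^n\le1.
\]
Thus $\E e^{nX_j/2}\le|\mathcal N_j|$, and Jensen's inequality gives $\E X_j\le2d(\ln9+j\ln2)/n$.

Given $w\in W$, choose $u\in\mathcal N_j$ within distance $t_j/4$. Then $\{\ell(w,\cdot)>t_j\}\subseteq E_{j,u}\subseteq\{\ell(w,\cdot)>t_j/2\}$, so
\[
\cD\big(\ell(w,\cdot)>t_j\big)\le2\widehat\cD\big(\ell(w,\cdot)>t_j/2\big)+X_j.
\]
Multiply by $2t_j^2$, sum over $j$ and use \eqref{eq:dyadic} to get $F(w)\le\frac{128}3F_S(w)+2\sum_j4^{-j}X_j$. The last term does not depend on $w$, and its expectation is at most $\frac{4d}n(\frac43\ln9+\frac49\ln2)\le13d/n$.
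\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bounds.} By \eqref{eq:opt}, every SA-ERM has $F_S(w)\le F_S^r(w)\le\Delta^2/2$. Lemma~\ref{lem:cover} gives $R_{\rm worst}\le22\Delta^2+13d/n$. Also $F\le2$ on $W$. If $r\le\rho$, then $w^\star$ is an SA-ERM, so $R_{\rm best}=0$.

For the lower bounds we may use instances of dimension less than $d$, by letting the loss ignore the remaining coordinates.

\emph{The term $d/n$.} Let $m=\min\{n,\lfloor(d-1)/178\rfloor\}$, so that $m\ge1$ and $m\ge\min\{n,d/356\}$. Take the instance of Theorem~\ref{thm:main} with $m$ in place of $n$, and add a null example whose loss is identically zero. Draw from the original distribution with probability $p=m/(2n)$, and draw the null example otherwise. The number $N$ of non-null examples in $S$ is binomial with mean $m/2$. Markov's inequality for the upper tail gives
\[
\Pr[N=0]+\Pr[N>m]\le e^{-m/2}+\frac m{2(m+1)}\le\frac78,
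\]
where the last step is checked separately for $m=1$ and $m\ge2$.

If $1\le N\le m$, then $F_S$ is a positive multiple of the empirical risk of the non-null subsample $S'$. By Theorem~\ref{thm:main}, $w_{S'}$ is an SA-ERM for every $r$, it is the only one for $r>\rho$, and its risk is at least $p/768$. This gives the lower bound $\Omega(m/n)=\Omega(\min\{1,d/n\})$ on $R_{\rm worst}$ for all $r$, and on $R_{\rm best}$ for $r>\rho$.

\emph{The term $\Delta^2$.} Let $r>\rho$ and $\gamma=\min\{\Delta,2\}^2/16$. In $\R^2$, let $\pi$ be the probe with center $e_1$, direction $e_2$, $b=1$ and $\kappa=1/4$. Consider the instance with the single loss
\[
f=\M g,\qquad g(w)=\max\{\pi(w),\ \gamma\,w(1)\}.
\]
By Lemma~\ref{lem:probe}(a), $g(0)=0$, so the instance is $\rho$-flat.

Put $q=\min\{1,\Delta/2\}$ and $t=\Delta-q$. Then $\gamma(1+t)\le H_1(t)$. Indeed, for $\Delta\le2$ we have $t=\Delta/2\le1$ and $H_1(t)=2\gamma$, and for $\Delta>2$ we have $t>1$ and $(1+t)/4\le t-\frac12$. Together with Lemma~\ref{lem:probe}(a), this gives $g\le H_1(t)$ on $\Ball(e_1,t)$. Every point of $\Ball(e_1,r)$ is within distance $\rho+q$ of that ball, so by \eqref{eq:split},
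\[
F_S^r(e_1)\le H_1(t)+q^2/2=H_2(\Delta).
\]
On the other hand, Lemma~\ref{lem:probe}(b) gives $F_S^r(w)>H_2(\Delta)$ for every $w\ne e_1$. So $e_1$ is the only SA-ERM. By Lemma~\ref{lem:M}(a), its risk is at least $\gamma(1-\rho-\gamma/2)\ge3\gamma/8=\Omega(\min\{1,\Delta^2\})$.

Taking the larger of the two lower bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
Let $p=K/n\le\frac12$. For $I\subseteq[n]$, let $F_I=\frac1n\sum_{i\in I}f(\cdot,z_i)$, and let $w_I$ be the minimum-norm minimizer over $W$ of $F_I^r(w)=\max_{\|v\|\le r}F_I(w+v)$. Let $I$ contain each index independently with probability $1-p$, and define
\[
\bar w=\E_Iw_I,\qquad w_i^+=\E_I[w_I\mid i\in I],\qquad w_i^-=\E_I[w_I\mid i\notin I],\qquad\delta_i=\|w_i^+-w_i^-\|.
\]
Then $\|\bar w-w_i^+\|=p\delta_i$ and $\|\bar w-w_i^-\|\le\delta_i$.

\emph{Stability.} We include a short proof of the bound of \citet{soloff2024} in the form we need. The variables $\chi_i=(\mathbf 1[i\in I]-(1-p))/\sqrt{p(1-p)}$ are orthonormal, and $\E_I[\chi_iw_I]=\sqrt{p(1-p)}\,(w_i^+-w_i^-)$. Since $\|w_I\|\le1$, Bessel's inequality gives
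\begin{equation}\label{eq:bessel}
\frac1n\sum_{i=1}^n\delta_i^2\le\frac1{np(1-p)}\le\frac2K.
\end{equation}

\emph{Accuracy.} Let $\mu=\min_WF_S^r$, so that $\mu\le\Delta^2/2$ by \eqref{eq:opt}. Since $F_I\le F_S$, we have $F_I^r(w_I)\le\mu$. For every $\|v\|\le r$, Jensen's inequality gives
\begin{equation}\label{eq:plus}
\frac1n\sum_if(w_i^++v,z_i)\le\frac1n\sum_i\frac{\E_I\big[\mathbf 1[i\in I]\,f(w_I+v,z_i)\big]}{1-p}=\frac{\E_IF_I(w_I+v)}{1-p}\le\frac\mu{1-p}\le\Delta^2.
\end{equation}
By \eqref{eq:sqrt}, $\sqrt{f(\bar w+v,z_i)}\le\sqrt{f(w_i^++v,z_i)}+p\delta_i/\sqrt2$. Minkowski's inequality with \eqref{eq:bessel} and \eqref{eq:plus} then yields
\[
\sqrt{F_S^r(\bar w)}\le\sqrt{\frac\mu{1-p}}+\frac{\sqrt K}n.
\]
Square both sides, and use $\mu/(1-p)\le\mu+p\Delta^2$ and $\mu/(1-p)\le\Delta^2$. This gives $F_S^r(\bar w)\le\mu+\varepsilon$.

\emph{Risk.} By \eqref{eq:sqrt}, $f(w,z)\le2f(w',z)+\|w-w'\|^2$ for all $w,w'$. The point $w_i^-$ does not depend on $z_i$, so
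\[
\E F(\bar w)\le2\,\E F(w_i^-)+\E\delta_i^2=2\,\E f(w_i^-,z_i)+\E\delta_i^2\le4\,\E f(w_i^+,z_i)+3\,\E\delta_i^2.
\]
Average over $i$, and apply \eqref{eq:bessel} and \eqref{eq:plus} with $v=0$, to get $\E F(\bar w)\le4\Delta^2+6/K$.
\end{proof}

\end{document}
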